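# On the dependence of Wasserstein Geodesic PCA on the ambient dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the first component of Wasserstein Geodesic Principal Component Analysis (GPCA) stays in the subspace that supports the data. Equivalently, we ask whether padding the data with zero coordinates can lower the GPCA cost. For measures supported on a line, it cannot. For three or more measures in dimension $d\ge2$, we show that it generically does, and that every further zero coordinate strictly lowers the cost again. A single padded coordinate can divide the cost by more than $1.55$, while no number of them can divide it by more than $2$. The effect persists for smooth densities, when an independent noise coordinate is appended to the data.

## 1 Introduction

Classical Principal Component Analysis (PCA) ignores constant features: appending a zero to every data point changes neither the leading component nor the residuals. We study this property for datasets of probability measures. Let $\nu=(\nu_1,\dots,\nu_n)$, $n\geq 2$, be measures in $\mathcal P_2(\mathbb R^d)$. For $D\ge d$, identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subset\mathbb R^D$. A first geodesic component computed in $\mathbb R^D$ is a solution of

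$$
c_D(\nu):=\inf_{\mu\text{ geodesic in }\mathcal P_2(\mathbb R^D)}\ \sum_{i=1}^n\inf_{t_i}W_2^2(\mu(t_i),\nu_i).\tag{1}
$$

Clearly $c_d(\nu)\ge c_{d+1}(\nu)\ge\cdots$. Are these numbers equal?

One would expect so. The space $\mathcal P_2(\mathbb R^d)$ is totally geodesic in $\mathcal P_2(\mathbb R^D)$, and replacing a measure by its marginal on $\mathbb R^d$ moves it closer to every $\nu_i$. Wasserstein barycenters are therefore unaffected by padding, and so is tangent PCA at a barycenter. However, the marginal of a geodesic need not be a geodesic. Exchanging two particles on a line is never optimal, but it can be optimal once they travel in two parallel lanes. The question is whether such lanes are ever worth their distance to the data.

**Related works.** Criterion (1) comes from Huckemann & Ziezold (2006), who observed that its solution may miss the mean. Bigot et al. (2017) studied it in $\mathcal P_2(\mathbb R)$. In higher dimension, most methods linearize the space (Wang et al., 2013; Xu et al., 2026) or enlarge the class of curves (Seguy & Cuturi, 2015; Karimi et al., 2020). Karimi et al. allow arbitrary laws on straight lines. That class is stable under taking marginals, so the question does not arise there.

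It does arise for Vesseron et al. (2026), who optimize over true geodesics and, in one experiment, embed planar images in $\mathbb R^4$. They prove that the first component of univariate Gaussians is Gaussian, which is the closest earlier result we know. It concerns the restriction to a parametric family, whereas we restrict the support. We have found no earlier study of the dependence of (1) on $D$. The idea that extra coordinates let trajectories avoid each other is familiar from augmented neural ODEs (Dupont et al., 2019).

**Main contributions.** We determine for which $d$ and $n$ the GPCA cost is invariant under padding. It is when $d=1$, and trivially when $n=2$. In all other cases, generic data satisfy $c_d>c_{d+1}>c_{d+2}>\cdots$, so no finite ambient dimension is large enough, even for three measures in the plane. We also bound the size of the effect. For every $D>d\ge2$,

$$
1.55<\frac1{\arctan(3/4)}\le\sup_{n,\nu}\frac{c_d(\nu)}{c_D(\nu)}\le2,
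$$

where the supremum is over data with $c_d(\nu)>0$.

**Organization of the paper.** Section 2 collects notation and classical facts. Section 3 states the main results, and Section 4 describes the construction behind them. Section 5 is a discussion. The proofs are in the appendices.

## 2 Background

**Geodesics as families of particles.** A *particle* in $\mathbb R^D$ is a pair $\omega=(X,Y)\in\mathbb R^D\times\mathbb R^D$, with position $\omega(t)=(1-t)X+tY$ at time $t$. A set of particles is *cyclically monotone* (c.m.) if

$$
\sum_k\langle X_k,Y_k\rangle\ge\sum_k\langle X_k,Y_{k^*}\rangle
$$

for every finite family in the set and every permutation $k\mapsto k^*$. We use three classical facts.

- **(F1)** A plan $\pi\in\mathcal P_2(\mathbb R^D\times\mathbb R^D)$ is optimal between its marginals if and only if its support is c.m. The geodesics $\mu\colon[0,1]\to\mathcal P_2(\mathbb R^D)$, constant ones included, are the curves $\mu(t)=\mathrm{Law}(\omega(t))$ with $\omega\sim\pi$ and $\pi$ optimal (Ambrosio et al., 2008, Theorems 6.1.4 and 7.2.2).
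- **(F2)** A set is c.m. if and only if it lies in the graph $\partial\Phi$ of the subdifferential of a proper lower semicontinuous convex function $\Phi$. For a finite set, $\Phi$ can be chosen finite everywhere (Rockafellar, 1966).
- **(F3)** For such a $\Phi$, the envelope $H(P)=\min_X\{\Phi(X)+\frac12|P-X|^2\}$ is convex with $1$-Lipschitz gradient, and $(X,Y)\in\partial\Phi$ if and only if $Y=\nabla H(X+Y)$. Every convex function with $1$-Lipschitz gradient is such an envelope (Moreau, 1965).

**GPCA at fixed times.** For $\tau\in[0,1]^n$, let

$$
R_D(\nu,\tau):=\inf_{\mu\text{ geodesic in }\mathcal P_2(\mathbb R^D)}\ \sum_{i=1}^nW_2^2(\mu(\tau_i),\nu_i).
$$

We always restrict a component to the segment between its extreme projections. Thus $c_D(\nu)=\inf_{\tau\in\mathcal T}R_D(\nu,\tau)$, where

$$
\mathcal T:=\{\tau\in[0,1]^n:\ \min_i\tau_i=0,\ \max_i\tau_i=1\}.
$$

Both infima are attained (Lemma 1). We write $\mathcal T^\circ:=\mathcal T\setminus\{0,1\}^n$ for the vectors that take at least three values.

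**Normal coordinates.** For $\tau\in\mathcal T$, set

$$
a=\sum_i(1-\tau_i)^2,\qquad b=\sum_i\tau_i^2,\qquad r=r(\tau)=\frac{\sum_i\tau_i(1-\tau_i)}{\sqrt{ab}}\in[0,1).
$$

The rescaling $S(X,Y)=(\sqrt a\,X,\sqrt b\,Y)$ and its inverse preserve cyclical monotonicity. Moreover $\sum_i|\omega(\tau_i)|^2=Q_r(S\omega)$, where, with $\alpha=\frac{1+r}2$ and $\beta=\frac{1-r}2$,

$$
Q_r(X,Y):=|X|^2+|Y|^2+2r\langle X,Y\rangle=\alpha|X+Y|^2+\beta|Y-X|^2.\tag{2}
$$

## 3 Geodesic PCA on measures supported in a subspace

**Measures on a line.** In dimension one, leaving the subspace never pays.

**Proposition 1.** *Let $\nu\in\mathcal P_2(\mathbb R)^n$ and $D\ge1$. Then $c_D(\nu)=c_1(\nu)$, and every first component computed in $\mathbb R^D$ is supported on $\mathbb R\times\{0\}$.*

**Measures in dimension two and higher.** Here the opposite holds. We equip $\mathcal P_2(\mathbb R^d)^n$ with the complete metric $(\sum_iW_2^2(\nu_i,\nu_i'))^{1/2}$.

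**Proposition 2.** *Let $d\ge2$ and $n\ge3$. For every $D\ge d$, the set $\{\nu:c_{D+1}(\nu)<c_D(\nu)\}$ is open and dense in $\mathcal P_2(\mathbb R^d)^n$. Hence, for all $\nu$ in a dense $G_\delta$ set,*

$$
c_d(\nu)>c_{d+1}(\nu)>c_{d+2}(\nu)>\cdots.
$$

For such data, a first component computed in $\mathbb R^D$, $D>d$, uses all the added directions. Indeed, if it were supported in a hyperplane containing $\mathbb R^d$, a rotation fixing $\mathbb R^d$ would give $c_D(\nu)=c_{D-1}(\nu)$.

**Quantifying the effect of padding.** Although the cost keeps decreasing, the total gain is bounded independently of $n$, $d$ and $D$.

**Proposition 3.** *For all $\nu\in\mathcal P_2(\mathbb R^d)^n$, $D\ge d$ and $\tau\in\mathcal T$,*

$$
R_d(\nu,\tau)\le\frac2{1+r(\tau)}\,R_D(\nu,\tau).
$$

*In particular, $c_d(\nu)\le2c_D(\nu)$.*

For equally spaced projection times, the factor tends to $4/3$ as $n\to\infty$. In the other direction, one coordinate is enough for a substantial gain.

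**Proposition 4.** *Let $d\ge2$ and $\lambda<1/\arctan(3/4)$. There exist $n$ and finitely supported measures $\nu_1,\dots,\nu_n$ on $\mathbb R^d$ such that $c_d(\nu)>\lambda\,c_{d+1}(\nu)$.*

**On the restriction to absolutely continuous measures.** Padded measures are singular in $\mathbb R^D$, while Vesseron et al. (2026) work with absolutely continuous (a.c.) ones. In their setting, the analogue of padding is to append the same independent noise to all the data.

**Proposition 5.** *Let $d\ge2$ and $1<\lambda<1/\arctan(3/4)$. There exist smooth compactly supported densities $\nu_1,\dots,\nu_n$ on $\mathbb R^d$ and $\xi$ on $\mathbb R$ such that*

$$
c_d(\nu_1,\dots,\nu_n)>\lambda\,c_{d+1}(\nu_1\otimes\xi,\dots,\nu_n\otimes\xi).
$$

*Both costs are unchanged if the infimum in (1) is restricted to geodesics of a.c. measures.*

An uninformative feature can thus remove more than 35% of the residual cost, although it changes no distance between the data.

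## 4 Construction of the examples

The difficulty in Propositions 2 and 4 is to bound the cost from below over all geodesics and all couplings with the data. We first freeze the couplings by adding labels. We then use heavy particles as obstacles, which leads to problems that can be analyzed by hand.

**Labelled particles.** Fix $\tau\in\mathcal T^\circ$, weights $w_1,\dots,w_K>0$ and targets $u^k=(u^k_1,\dots,u^k_n)\in(\mathbb R^q)^n$. For $M\ge q$, the *labelled problem* is

$$
\ell_M:=\min\Big\{\sum_{k}w_k\sum_{i}|\omega_k(\tau_i)-u_i^k|^2:\ \{\omega_1,\dots,\omega_K\}\text{ c.m. in }\mathbb R^M\Big\}.\tag{3}
$$

We encode it by measures on $\mathbb R\times\mathbb R^q$. Let $\varepsilon>0$ be small and $\bar k=\sum_k kw_k/\sum_kw_k$. Index $k$ receives the label $\sigma_k=\varepsilon(k-\bar k)$ and the mass $m_k=\varepsilon^3w_k$. Two further indices $+$ and $-$, called *posts*, have labels $\sigma_\pm=\pm1$ and targets $u^\pm=0$, and share the remaining mass equally. Set

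$$
\nu_i^\varepsilon:=\sum_{k\in\{1,\dots,K,+,-\}}m_k\,\delta_{U_i^k},\qquad U_i^k:=\big((1-\tau_i)\sigma_k,\ \varepsilon^2u_i^k\big).\tag{4}
$$

**Proposition 6.** *Assume that $u_i^k=0$ whenever $\tau_i=1$. Then $\varepsilon^{-7}R_{M+1}(\nu^\varepsilon,\tau)\to\ell_M$ as $\varepsilon\to0$, for every $M\ge q$.*

The labels are far enough apart to determine the couplings. They collapse at time $1$, so they do not contribute to the products $\langle X_k,Y_l\rangle$ and cannot serve as lanes. The posts prevent a competitor from undoing this collapse.

**Obstacles.** Let $\varphi\colon\mathbb R^q\to\mathbb R$ be convex and differentiable, and let $\hat\omega_1,\dots,\hat\omega_K$ be particles in $\mathbb R^q$. We view $\partial\varphi=\{(x,\nabla\varphi(x))\}$ as a set of particles in $\mathbb R^M$ by padding. For $r\in[0,1)$, the *obstacle problem* is

$$
o_M:=\min\Big\{\sum_kQ_r(\omega_k-\hat\omega_k):\ \partial\varphi\cup\{\omega_1,\dots,\omega_K\}\text{ c.m. in }\mathbb R^M\Big\}.\tag{5}
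$$

Its constraint is governed by the Fenchel–Young gap

$$
G(x,y):=\varphi(x)+\varphi^*(y)-\langle x,y\rangle\ge0.
$$

We write $\omega_k=((x_k,z_k),(y_k,z_k'))$ with $x_k,y_k\in\mathbb R^q$ and $z_k,z'_k\in\mathbb R^{M-q}$.

**Proposition 7.** *Assume that $\partial\varphi\cup\{\omega_k\}_k$ is c.m. in $\mathbb R^M$.*

1. *For every $k$, $\langle z_k,z_k'\rangle\ge G(x_k,y_k)$.*
2. *If equality holds for both $k$ and $l$, then $\langle z_k,z_l'\rangle\le G(x_k,y_l)$.*
3. *If $g=G(x,y)$ is finite, the set remains c.m. in $\mathbb R^{M+1}$ after adding the particle $((x,0,\sqrt g),(y,0,\sqrt g))$.*

Item 1 reflects the fact that $\varphi(x)+\varphi^*(y)$ is the Fitzpatrick function of infinite order of $\partial\varphi$ (Bartz et al., 2007). By item 3, a particle can always pass over the obstacle in a lane of its own.

**A circular obstacle.** The constant in Proposition 4 comes from one target placed at the center of a quarter circle.

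**Proposition 8.** *Let $\varphi(x)=\varphi_1(x_1)$, where $\varphi_1'(s)$ equals $-1$ for $s\le0$, $-\sqrt{1-s^2}$ on $[0,1]$, and $0$ for $s\ge1$. Take $r=0$ and the single target $\hat\omega=0$. Then $o_q\ge1$ and $o_{q+1}\le\arctan(3/4)$.*

**An example that needs many lanes.** Take $q=1$ and $\varphi(x)=x^2/2$, so that $G(x,y)=(x-y)^2/2$. If one particle ends where another starts, and both use their cheapest lanes, item 2 forbids an acute angle between these lanes. For the particles going from $i$ to $j$, where $i<j$ are integers, these conflicts form the *shift graph* of Erdős & Hajnal (1968), whose chromatic number is unbounded.

**Proposition 9.** *Let $q=1$ and $\varphi(x)=x^2/2$. For every $r\in[0,1)$ and $M\ge1$, there is a finite family of targets such that $o_{M+1}<o_M$.*

## 5 Discussion

Exact Wasserstein GPCA depends on the space in which the data are embedded, except for one-dimensional data. Residual costs obtained with different feature sets should therefore be compared with care, even when the additional features carry no information. Proposition 3 limits the discrepancy to a factor of $2$.

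We have not determined the best constant, which lies between $1/\arctan(3/4)$ and $2$. The examples in Proposition 4 use many measures and very unequal masses, and Proposition 2 gives no lower bound on the generic gain. The size of the effect on a given dataset may therefore be small. We also do not know whether it occurs when both the data and the components are required to be Gaussian.

## References

- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd ed., 2008.
- S. Bartz, H. Bauschke, J. Borwein, S. Reich, X. Wang. Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative. *Nonlinear Anal.* 66, 2007.
- J. Bigot, R. Gouet, T. Klein, A. López. Geodesic PCA in the Wasserstein space by convex PCA. *Ann. Inst. H. Poincaré Probab. Statist.* 53, 2017.
- E. Dupont, A. Doucet, Y. W. Teh. Augmented neural ODEs. *NeurIPS*, 2019.
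- P. Erdős, A. Hajnal. On chromatic number of infinite graphs. In *Theory of Graphs (Tihany, 1966)*, 1968.
- S. Huckemann, H. Ziezold. Principal component analysis for Riemannian manifolds, with an application to triangular shape spaces. *Adv. Appl. Probab.* 38, 2006.
- A. Karimi, L. Ripani, T. Georgiou. Statistical learning in Wasserstein space. arXiv:2004.07875, 2020.
- G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
- J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93, 1965.
- R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.* 17, 1966.
- V. Seguy, M. Cuturi. Principal geodesic analysis for probability measures under the optimal transport metric. *NeurIPS*, 2015.
- N. Vesseron, E. Cazelles, A. Le Brigant, T. Klein. On the Wasserstein geodesic principal component analysis of probability measures. *ICLR*, 2026. arXiv:2506.04480.
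- W. Wang, D. Slepčev, S. Basu, J. Ozolek, G. Rohde. A linear optimal transportation framework for quantifying and visualizing variations in sets of images. *Int. J. Comput. Vis.* 101, 2013.
- P. Xu, C. Zhu, Y.-H. Kim, X. Chen. Another look at log-PCA for probability measures: a dynamical formulation and statistical convergence. arXiv:2606.17196, 2026.

## A Basic properties of the cost

Given a geodesic with plan $\pi$ and times $\tau$, the gluing lemma provides random variables $(\omega,u_1,\dots,u_n)$ such that $\omega\sim\pi$, $u_i\sim\nu_i$, and each pair $(\omega(\tau_i),u_i)$ is optimally coupled. We call this a *realization*. The cost of the geodesic is then $\sum_i\mathbb E|\omega(\tau_i)-u_i|^2$.

For $\tau\in\mathcal T$ and a nonempty closed c.m. set $\Gamma$ of particles in $\mathbb R^D$, define

$$
h_\Gamma(u):=\min_{\omega\in\Gamma}\sum_i|\omega(\tau_i)-u_i|^2,\qquad u\in(\mathbb R^d)^n.
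$$

The minimum exists because $\tau$ takes the values $0$ and $1$, and $\sqrt{h_\Gamma}$ is $1$-Lipschitz. Part (c) below is a constrained version of Theorem 4 of Karimi et al. (2020).

**Lemma 1.**

*(a) The functions $\sqrt{R_D(\cdot,\tau)}$ and $\sqrt{c_D}$ are $1$-Lipschitz.*

*(b) The function $R_D(\nu,\cdot)$ is continuous on $\mathcal T$. The infima defining $R_D(\nu,\tau)$, for $\tau\in\mathcal T$, and $c_D(\nu)$ are attained.*

*(c) If $\tau\in\mathcal T$ and the $\nu_i$ are finitely supported, then $R_D(\nu,\tau)=\inf_{\Gamma,\gamma}\int h_\Gamma\,d\gamma$, where $\gamma$ ranges over the couplings of $\nu_1,\dots,\nu_n$.*

*Proof.* (a) follows from the triangle inequality.

(b) The constant geodesic $\delta_0$ has cost $C=\sum_iW_2^2(\delta_0,\nu_i)$. A geodesic of cost at most $C$ has both endpoints within $2\sqrt C$ of $\delta_0$, hence speed at most $4\sqrt C$. So $\sqrt{R_D(\nu,\cdot)}$ is $4\sqrt C$-Lipschitz on the compact set $\mathcal T$. The plans of a minimizing sequence have bounded second moments, so a subsequence converges weakly. The limit has c.m. support, and it is a minimizer by weak lower semicontinuity of $W_2$.

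(c) Given a realization, take $\Gamma=\operatorname{supp}\pi$ and $\gamma=\mathrm{Law}(u)$. The cost is at least $\int h_\Gamma\,d\gamma$. Conversely, given $(\Gamma,\gamma)$, push $\gamma$ forward by a map sending $u$ to a particle that attains $h_\Gamma(u)$. By (F1), this gives a geodesic of cost at most $\int h_\Gamma\,d\gamma$. ∎

## B Proofs of the upper bounds

### B.1 Proof of Proposition 1

Let $\mu$ be a geodesic in $\mathcal P_2(\mathbb R^D)$, let $\tau\in\mathcal T$, and take a realization. Write $\omega=(X,Y)$ with $X=(x,z)$, $Y=(y,z')$ and $x,y\in\mathbb R$. In this proof $\|\cdot\|$ denotes $L^2$ norms.

Let $f_0,f_1\in L^2(0,1)$ be the quantile functions of $x$ and $y$, and let $g_i$ be that of $\nu_i$. The quantile functions $f_t=(1-t)f_0+tf_1$ define a geodesic $\mu'$ in $\mathcal P_2(\mathbb R)$. Since the monotone coupling maximizes correlation,

$$
\mathbb E\langle\omega(\tau_i),u_i\rangle=(1-\tau_i)\,\mathbb E[xu_i]+\tau_i\,\mathbb E[yu_i]\le\langle f_{\tau_i},g_i\rangle.\tag{6}
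$$

By gluing, $\mu(0)$ and $\mu(1)$ admit a coupling whose first coordinates are monotonically coupled. The coupling $(X,Y)$ is optimal, so comparing the two and using Cauchy–Schwarz gives

$$
\mathbb E\langle X,Y\rangle\ge\langle f_0,f_1\rangle-\|z\|\,\|z'\|.
$$

Expanding the squares, we deduce that for $t\in[0,1]$,

$$
\mathbb E|\omega(t)|^2\ge\|f_t\|^2+\big((1-t)\|z\|-t\|z'\|\big)^2.\tag{7}
$$

We combine (6) and (7) and sum over $i$. As $\tau$ takes the values $0$ and $1$,

$$
\sum_iW_2^2(\mu(\tau_i),\nu_i)\ge\sum_iW_2^2(\mu'(\tau_i),\nu_i)+\|z\|^2+\|z'\|^2\ge c_1(\nu)+\|z\|^2+\|z'\|^2.
$$

Hence $c_D(\nu)=c_1(\nu)$, and $z=z'=0$ almost surely for any minimizer. ∎

### B.2 Proof of Proposition 3

We use the coordinates of Minty (1962). Take a realization of a geodesic attaining $R_D(\nu,\tau)$, and write $S\omega=(X,Y)$, $P=X+Y$, $V=Y-X$. By (F1)–(F3), almost surely $(X,Y)\in\partial\Phi$ for a convex function $\Phi$ with envelope $H$, and

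$$
V=F(P),\qquad F:=2\nabla H-\mathrm{id}.
$$

The map $F$ is $1$-Lipschitz on $\mathbb R^D$. Indeed, each point of its graph corresponds to a point of $\partial\Phi$, and differences between two such points satisfy $|\Delta P|^2-|\Delta V|^2=4\langle\Delta X,\Delta Y\rangle\ge0$.

Split $\omega=\bar\omega+\omega^\perp$ along $\mathbb R^d$ and its orthogonal complement, and write accordingly $P=(p,\zeta)$ and $V=(v,\zeta')$. The function $H_0=H(\cdot,0)$ is convex on $\mathbb R^d$ with $1$-Lipschitz gradient. Define a random particle $\omega'$ in $\mathbb R^d$ by

$$
S\omega'=\big(p-\nabla H_0(p),\ \nabla H_0(p)\big).
$$

By (F1)–(F3), it defines a geodesic in $\mathcal P_2(\mathbb R^d)$. The sum of the two entries of $S\omega'$ is $p$. Their difference $v'=2\nabla H_0(p)-p$ consists of the first $d$ coordinates of $F(p,0)$. Therefore $|v-v'|\le|\zeta|$, and (2) gives

$$
\sum_i|\bar\omega(\tau_i)-\omega'(\tau_i)|^2=\beta|v-v'|^2\le\beta|\zeta|^2\le\frac\beta\alpha\sum_i|\omega^\perp(\tau_i)|^2.
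$$

Let $A=\sum_i\mathbb E|\bar\omega(\tau_i)-u_i|^2$ and $B=\sum_i\mathbb E|\omega^\perp(\tau_i)|^2$, so that $R_D(\nu,\tau)=A+B$. The triangle and Cauchy–Schwarz inequalities yield

$$
R_d(\nu,\tau)\le\Big(\sqrt A+\sqrt{\beta B/\alpha}\Big)^2\le\Big(1+\frac\beta\alpha\Big)(A+B)=\frac2{1+r}R_D(\nu,\tau).\qquad∎
$$

## C Proofs related to the construction

### C.1 Proof of Proposition 6

Constants may depend on $M$ and on the labelled problem, but not on $\varepsilon$. For small $\varepsilon$, all labels are at least $\varepsilon$ apart and $|\sigma_k|\le1/4$ for $1\le k\le K$.

*Upper bound.* Let $(X_k,Y_k)_k$ attain $\ell_M$. By (F2), $Y_k\in\partial\psi(X_k)$ for a finite convex function $\psi$. Let $C=4\max\{|\psi(0)|,|\psi(X_1)|,\dots,|\psi(X_K)|\}$, and consider the convex function

$$
\Psi(\sigma,X)=\varepsilon^4\max\Big\{\psi(X/\varepsilon^2),\ C\big(|\sigma|-\tfrac12\big)\Big\}.
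$$

The first term attains the maximum at $(\sigma_k,\varepsilon^2X_k)$, and the second at $(\pm1,0)$. So $\partial\Psi$ contains the particles

$$
\big((\sigma_k,\varepsilon^2X_k),(0,\varepsilon^2Y_k)\big)\quad\text{and}\quad\big((\pm1,0),(\pm C\varepsilon^4,0)\big).
$$

Giving them the masses $m_k$ and $m_\pm$, and coupling them to the atoms with the same index, we obtain

$$
R_{M+1}(\nu^\varepsilon,\tau)\le\varepsilon^7\ell_M+nC^2\varepsilon^8.
$$

*The labels determine the coupling.* By Lemma 1(c), choose $(\Gamma,\gamma)$ with

$$
\int h_\Gamma\,d\gamma\le R_{M+1}(\nu^\varepsilon,\tau)+\varepsilon^8=O(\varepsilon^7).
$$

Let $\tau_*$ be the largest time smaller than $1$, and let $\kappa=\varepsilon(1-\tau_*)/2$. Fix $i_0$ with $\tau_{i_0}=0$. For a tuple of atoms $u=(U_i^{k_i})_i$, put $k=k_{i_0}$. We claim that

$$
h_\Gamma(u)\ge\min\{h_\Gamma(U^k),\kappa^2\}.\tag{8}
$$

Suppose that $h_\Gamma(u)<\kappa^2$, and let $s(t)$ be the first coordinate of a particle attaining it. The affine function $s(t)-(1-t)\sigma_k$ has absolute value less than $\kappa$ at $t=0$ and $t=1$, hence on $[0,1]$. We also have $|s(\tau_i)-(1-\tau_i)\sigma_{k_i}|<\kappa$. Thus $(1-\tau_i)|\sigma_{k_i}-\sigma_k|<2\kappa$, which forces $k_i=k$ whenever $\tau_i<1$. When $\tau_i=1$, all atoms equal $0$. So $u=U^k$, and (8) follows.

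Under $\gamma$, the index $k_{i_0}$ has law $(m_k)$. Integrating (8) gives $\sum_km_k\min\{h_\Gamma(U^k),\kappa^2\}\le\int h_\Gamma\,d\gamma$. Each $m_k\kappa^2$ is at least of order $\varepsilon^5$, so for small $\varepsilon$ no minimum equals $\kappa^2$. Hence

$$
\sum_{k\in\{1,\dots,K,+,-\}}m_k\,h_\Gamma(U^k)\le\int h_\Gamma\,d\gamma=O(\varepsilon^7).\tag{9}
$$

*The labels do not relax the constraint.* Let $((s_k,\varepsilon^2X_k),(s_k',\varepsilon^2Y_k))\in\Gamma$ attain $h_\Gamma(U^k)$. By (9), all the $X_k,Y_k$ are bounded, posts included, and

$$
s_k=O(\varepsilon)\ \ (1\le k\le K),\qquad s_\pm=\pm1+O(\varepsilon^{7/2}),\qquad s_\pm'=O(\varepsilon^{7/2}).
$$

Monotonicity between particle $k$ and each post gives $(s_\pm-s_k)(s'_\pm-s'_k)\ge-O(\varepsilon^4)$. Therefore

$$
s'_--O(\varepsilon^4)\le s_k'\le s'_++O(\varepsilon^4),
$$

and $s'_k=O(\varepsilon^{7/2})$. For any permutation of $\{1,\dots,K\}$, cyclical monotonicity of $\Gamma$ now implies

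$$
\sum_{k=1}^K\langle X_k,Y_k-Y_{k^*}\rangle\ge-\varepsilon^{-4}\sum_{k=1}^Ks_k(s_k'-s'_{k^*})\ge-O(\varepsilon^{1/2}).
$$

So every limit point of $(X_k,Y_k)_{k\le K}$ as $\varepsilon\to0$ is c.m. in $\mathbb R^M$. By (9), $\varepsilon^{-7}\int h_\Gamma\,d\gamma$ is at least the objective of (3) at $(X_k,Y_k)_{k\le K}$. We conclude that $\liminf\varepsilon^{-7}R_{M+1}(\nu^\varepsilon,\tau)\ge\ell_M$. ∎

### C.2 Proof of Proposition 7

By (F2), the set lies in $\partial\Phi$ for a convex function $\Phi$ on $\mathbb R^M$. The function $\Phi(\cdot,0)$ admits the subgradient $\nabla\varphi(x)$ at every $x$. Integrating along segments shows that it equals $\varphi$ up to a constant, which we take to be zero. Since $(\nabla\varphi(x),0)\in\partial\Phi(x,0)$, and by definition of the conjugate,

$$
\Phi(x,z)\ge\varphi(x),\qquad\Phi^*(y,z')\ge\varphi^*(y).\tag{10}
$$

Write $\omega_k=(X_k,Y_k)$. Item 1 follows from (10) and the identity $\langle X_k,Y_k\rangle=\Phi(X_k)+\Phi^*(Y_k)$. Under the assumption of item 2, $\Phi(X_k)=\varphi(x_k)$ and $\Phi^*(Y_l)=\varphi^*(y_l)$. The conclusion is then the Fenchel–Young inequality $\langle X_k,Y_l\rangle\le\Phi(X_k)+\Phi^*(Y_l)$.

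For item 3, attach to every old particle $(X,Y)$ the numbers $(A,B)=(\Phi(X),\Phi^*(Y))$, and to the new one $(A,B)=(\varphi(x),\varphi^*(y))$. Every particle satisfies $A+B=\langle X,Y\rangle$. Any two particles $j,l$ satisfy $A_j+B_l\ge\langle X_j,Y_l\rangle$. When exactly one of them is new, this holds by (10), because only the first $q$ coordinates contribute to the product. Summing along a permutation proves cyclical monotonicity. ∎

### C.3 Proof of Proposition 8

When $M=q$, item 1 of Proposition 7 forces $G(x,y)=0$, that is, $y=\nabla\varphi(x)$. The cost is then at least $x_1^2+\varphi_1'(x_1)^2\ge1$.

When $M=q+1$, apply item 3 with $x=se_1$ and $y=-se_1$, where $s=1/\sqrt5$. Since $\varphi_1'(2s)=-s$, we have $\varphi^*(y)=-2s^2-\varphi_1(2s)$ and $g=\varphi_1(s)-\varphi_1(2s)-s^2$. The cost of this particle is

$$
2s^2+2g=2\int_s^{2s}\sqrt{1-t^2}\,dt=\arcsin\frac2{\sqrt5}-\arcsin\frac1{\sqrt5}=\arctan\frac34.\qquad∎
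$$

### C.4 Proof of Proposition 9

Let $N>2^{3^{M-1}}$ be an integer. For $1\le i<j\le N$, define the target $\hat\omega_{ij}=(\hat x,\hat y)$ by

$$
\hat x+\hat y=i+j,\qquad\hat v:=\hat y-\hat x=(1+2\alpha/\beta)(j-i).
$$

Consider a particle $\omega=((x,z),(y,z'))$ in an admissible family, and put $v=y-x$. By (2),

$$
Q_r(\omega-\hat\omega_{ij})=\alpha(x+y-i-j)^2+\beta(v-\hat v)^2+|z-z'|^2+4\alpha\langle z,z'\rangle.
$$

Item 1 of Proposition 7 gives $\langle z,z'\rangle\ge v^2/2$. The function $v\mapsto\beta(v-\hat v)^2+2\alpha v^2$ has its unique minimum at $v=j-i$. Hence $Q_r(\omega-\hat\omega_{ij})$ is at least this minimum, which does not depend on the dimension. Equality holds exactly when

$$
x=i,\qquad y=j,\qquad z=z',\qquad|z|^2=(j-i)^2/2.
$$

We call such a particle *ideal*.

Suppose that all the particles of a minimizer for $o_M$ are ideal, with nonzero vectors $z_{ij}\in\mathbb R^{M-1}$. Item 2 gives $\langle z_{jl},z_{ij}\rangle\le G(j,j)=0$ for $i<j<l$. Colour the pair $(i,j)$ by the sign pattern of $z_{ij}$ in $\{-,0,+\}^{M-1}$. Nonzero vectors with the same pattern have a positive inner product, so $(i,j)$ and $(j,l)$ have different colours.

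We now apply the argument of Erdős and Hajnal. Let $C_j$ be the set of colours of the pairs $(i,j)$, $i<j$. For $j<l$, the colour of $(j,l)$ lies in $C_l\setminus C_j$. The $N$ sets $C_j$ are therefore distinct, which contradicts the choice of $N$.

So some particle of the minimizer is not ideal. Remove it, and use item 3 to insert an ideal particle for the same target. The new family is admissible in $\mathbb R^{M+1}$ and has a strictly smaller cost. ∎

## D Proofs of the lower bounds

### D.1 Two approximation lemmas

For finitely many targets $\hat\omega_k$ in $\mathbb R^q$ with weights $w_k>0$, let

$$
\rho_M:=\min\Big\{\sum_kw_kQ_r(\omega_k-\hat\omega_k):\ \{\omega_k\}_k\text{ c.m. in }\mathbb R^M\Big\}.\tag{11}
$$

**Lemma 2.** *For every obstacle problem (5), there is a sequence of problems (11), with the same $q$ and $r$, whose values satisfy $\rho_M^J\to o_M$ as $J\to\infty$ for every $M\ge q$.*

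*Proof.* Let $(g_j)$ be dense in $\partial\varphi$. Keep the targets of (5) with weight $1$, and add $g_1,\dots,g_J$ with weight $J$. Leaving the added particles at their targets shows that $\rho_M^J\le o_M$. In a minimizer, the original particles are therefore bounded, and the particle with target $g_j$ is within $O(J^{-1/2})$ of it. Cyclical monotonicity passes to limits. So any limit point of the original particles is c.m. together with all the $g_j$, hence with $\partial\varphi$. This gives $\liminf\rho^J_M\ge o_M$. ∎

The next lemma fixes the projection times.

**Lemma 3.** *Let $\tau\in\mathcal T$, and assume that the first coordinate has mean zero under each $\nu_i$. Let $\nu_i^L$ be the translate of $\nu_i$ by $L\tau_ie_1$. Then $c_D(\nu^L)\to R_D(\nu,\tau)$ as $L\to\infty$.*

*Proof.* Translating a geodesic by an affine function of time gives a geodesic, so $c_D(\nu^L)\le R_D(\nu,\tau)$.

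Let $\mu$ and $t\in\mathcal T$ attain $c_D(\nu^L)$. Let $g(s)$ be the mean of the first coordinate under $\mu(s)$, an affine function of $s$. Separating this mean from the rest of each squared distance gives

$$
c_D(\nu^L)\ge\sum_i(g(t_i)-L\tau_i)^2+R_D(\nu,t).
$$

Hence $g(t_i)/L=\tau_i+O(1/L)$. Both $t$ and $\tau$ have minimum $0$ and maximum $1$. After reversing time if necessary, it follows that $g(s)/L=s+O(1/L)$ on $[0,1]$, so $t\to\tau$. Lemma 1(b) concludes. ∎

### D.2 Proof of Proposition 4

Let $q=d-1$. Proposition 8 and Lemma 2 give weighted targets $(\hat X_k,\hat Y_k)$ in $\mathbb R^q$ with $\rho_q>\lambda\rho_{q+1}$ for $r=0$.

For $j\ge2$, consider the labelled problem with $n=2j+1$ times, of which $j$ equal $0$, $j$ equal $1-1/j$, and one equals $1$. At these three times, the targets of index $k$ are $\hat X_k$, $\hat Y_k$ and $0$ respectively. The objective of (3), divided by $j$, is

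$$
\sum_kw_k\Big(|X_k-\hat X_k|^2+|\omega_k(1-1/j)-\hat Y_k|^2+|Y_k|^2/j\Big).
$$

These functions are uniformly coercive and converge locally uniformly to the objective of (11). So $\ell_M/j\to\rho_M$, and $\ell_q>\lambda\ell_{q+1}$ for large $j$.

Proposition 6 then gives $R_d(\nu^\varepsilon,\tau)>\lambda R_{d+1}(\nu^\varepsilon,\tau)$ for small $\varepsilon$. The labels in (4) are centered, so Lemma 3 applies to $\nu^\varepsilon$ and yields the required data for large $L$. ∎

### D.3 Proof of Proposition 5

Mollify the data of Proposition 4 and take $\xi$ close to $\delta_0$. The strict inequality persists by Lemma 1(a).

It remains to approximate any geodesic, uniformly in time, by geodesics of a.c. measures. By (F1)–(F3), its random particle has the form $(P-\nabla H(P),\nabla H(P))$. For $0<\delta<1/2$, replace $H$ by $H_\delta=(1-2\delta)H+\frac\delta2|\cdot|^2$. Replace $P$ by $P_\delta=P+\delta Z$, where $Z$ is independent, bounded and a.c. The new particle defines a geodesic by (F1)–(F3), and converges to the original one in $L^2$ as $\delta\to0$.

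Its position at time $t$ is the image of $P_\delta$ under $(1-t)(\mathrm{id}-\nabla H_\delta)+t\nabla H_\delta$. This map is $\delta$-strongly monotone, so it has a Lipschitz inverse and preserves absolute continuity. ∎

## E Proof of genericity

We add to given data a remote example of small mass. This requires an example adapted to the projection times of the data, and a guarantee that the two parts do not interact. Throughout, $n\ge3$.

**Lemma 4.** *For every $\tau\in\mathcal T^\circ$ and $D\ge2$, there are finitely supported data $\eta$ on $\mathbb R^2$ with $R_{D+1}(\eta,\tau)<R_D(\eta,\tau)$.*

*Proof.* Proposition 9 and Lemma 2 give weighted targets $\hat\omega_k$ in $\mathbb R$ with $\rho_D<\rho_{D-1}$ for $r=r(\tau)$. Put $\tilde\omega_k=S^{-1}\hat\omega_k$ and $u_i^k=\tilde\omega_k(\tau_i)+e_i^k$, where $e_i^k=-\tilde\omega_k(1)$ when $\tau_i=1$. There are at least two distinct times smaller than $1$, so the other $e_i^k$ can be chosen such that $\sum_ie_i^k=\sum_i\tau_ie_i^k=0$. Then, for every particle $\omega$,

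$$
\sum_i|\omega(\tau_i)-u_i^k|^2=Q_r(S\omega-\hat\omega_k)+\sum_i|e_i^k|^2.
$$

Thus $\ell_M-\rho_M$ does not depend on $M$, and $\ell_D<\ell_{D-1}$. Proposition 6 concludes. ∎

**Lemma 5.** *Let $\mathcal T_0\subset\mathcal T^\circ$ be compact, and let $\nu,\eta$ be finitely supported data on $\mathbb R^d$. Let $\eta_i'$ be the translate of $\eta_i$ by $Le_1$. If $L$ is large enough, then for all $w\in(0,1)$, $\tau\in\mathcal T_0$ and $D\ge d$,*

$$
R_D\big((1-w)\nu+w\eta',\tau\big)=(1-w)R_D(\nu,\tau)+wR_D(\eta,\tau).
$$

*Proof.* By scaling, assume that all the $\nu_i$ and $\eta_i$ are supported in the unit ball, and take $L>2$. Let $A=\prod_i\operatorname{supp}\nu_i$ and $B=\prod_i\operatorname{supp}\eta_i'$. We use Lemma 1(c).

*Truncation.* For every $\Gamma$, there is a c.m. set $\Gamma_A$ of at most $|A|$ particles, with endpoints within $1+3\sqrt n$ of $0$, such that

$$
h_{\Gamma_A}\le\min\{h_\Gamma,9n\}\quad\text{on }A.\tag{12}
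$$

If $h_\Gamma\ge n$ on $A$, take $\Gamma_A=\{0\}$. Otherwise $h_\Gamma\le9n$ on $A$, since $A$ has diameter at most $2\sqrt n$, and we keep one minimizing particle for each tuple of $A$. The same construction around $Le_1$ gives a set $\Gamma_B$.

*Upper bound.* Take optimal pairs $(\Gamma,\gamma)$ for $\nu$ and for $\eta'$, and truncate the two sets to $\Gamma_A$ and $\Gamma_B$. Over their union, $\sum_k|X_k-Y_k|^2$ is bounded in terms of $n$, $|A|$ and $|B|$ only. A permutation that preserves both sets cannot lower this sum. Any other permutation produces a term of size at least $(L-2-6\sqrt n)^2$. So the union is c.m. for large $L$, and mixing the two couplings gives the upper bound.

*Lower bound.* Let $\delta$ be the smallest distance from a nonconstant vector of $\{0,1\}^n$ to the plane $\operatorname{span}(\mathbf 1,\tau)$, over $\tau\in\mathcal T_0$. Each such $\tau$ takes at least three values, so $\delta>0$ by compactness. Take $L\ge4\sqrt n/\delta$.

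Let $(\Gamma,\gamma)$ be a pair for the mixture. If a tuple $u$ of atoms is not in $A\cup B$, its first coordinates show that

$$
h_\Gamma(u)\ge(\delta L-\sqrt n)^2\ge9n.
$$

These tuples have total mass $\theta_A+\theta_B$, where $\theta_A=1-w-\gamma(A)$ and $\theta_B=w-\gamma(B)$ are nonnegative. The marginals of $\gamma|_A$ are dominated by the $(1-w)\nu_i$. We can thus complete $\gamma|_A$ into a coupling of these measures by adding mass $\theta_A$ on $A$, and likewise for $B$. By (12),

$$
(1-w)R_D(\nu,\tau)+wR_D(\eta,\tau)\le\int_{A\cup B}h_\Gamma\,d\gamma+9n(\theta_A+\theta_B)\le\int h_\Gamma\,d\gamma.\qquad∎
$$

**Lemma 6.** *Fix $D\ge d$. The finitely supported data $\nu$ for which all minimizers of $R_D(\nu,\cdot)$ on $\mathcal T$ lie in $\mathcal T^\circ$ are dense in $\mathcal P_2(\mathbb R^d)^n$.*

*Proof.* Fix centered finitely supported data $\nu^0$, and let $\nu_i^m$ be the translate of $\nu_i^0$ by $m_i\in\mathbb R^d$. It suffices to show that each $\tau\in\mathcal T\cap\{0,1\}^n$ is optimal for $\nu^m$ only for a Lebesgue-null set of $m$.

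Let $I_0$ and $I_1$ be the sets of indices with times $0$ and $1$. By symmetry, assume that $I_0$ contains two indices $i\ne j$. Fix a realization $((X^0,Y^0),u^0)$ attaining $R_D(\nu^0,\tau)$, which is necessarily centered. Let $\bar m_0$ and $\bar m_1$ be the averages of $m$ over $I_0$ and $I_1$. Since means separate from the rest of the cost,

$$
X=X^0+\bar m_0,\qquad Y=Y^0+\bar m_1,\qquad u_k=u_k^0+m_k
$$

is a realization attaining $R_D(\nu^m,\tau)$. Moreover $X$ is almost surely the average of the $u_k$, $k\in I_0$. Otherwise, a geodesic from the law of this average to the law of $Y$ would have a smaller cost.

Suppose that $\tau$ is optimal. For $k\in I_0$, increasing $\tau_k$ cannot lower the cost, so $\mathbb E\langle u_k-X,Y-X\rangle\le0$. These numbers sum to zero over $I_0$, so they all vanish. Subtracting the equations for $i$ and $j$ gives

$$
\langle m_i-m_j,\ \bar m_1-\bar m_0\rangle=-\mathbb E\langle u_i^0-u_j^0,\ Y^0-X^0\rangle.
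$$

This is a nontrivial polynomial equation in $m$, so its solutions form a null set. ∎

**Proof of Proposition 2.** Openness follows from Lemma 1(a). For density, take $\nu$ as in Lemma 6. The minimizers of $R_D(\nu,\cdot)$ form a compact subset of $\mathcal T^\circ$, which is open in $\mathcal T$. Choose a compact neighborhood $\mathcal T_0\subset\mathcal T^\circ$ of this subset.

For each $\tau\in\mathcal T_0$, Lemma 4 gives data on $\mathbb R^2\subset\mathbb R^d$ with $R_{D+1}<R_D$ at $\tau$. By Lemma 1(b), the inequality holds on a neighborhood of $\tau$. Extract a finite subcover of $\mathcal T_0$, and merge the corresponding data one after another using Lemma 5 with $w=1/2$. Each piece satisfies $R_{D+1}\le R_D$ at all times. We thus obtain finitely supported data $\eta$ with

$$
R_{D+1}(\eta,\tau)<R_D(\eta,\tau)\quad\text{for all }\tau\in\mathcal T_0.
$$

Apply Lemma 5 once more, to $\nu$ and $\eta$, and set $\nu^w=(1-w)\nu+w\eta'$. The translation does not depend on $w$, so $\nu^w\to\nu$ as $w\to0$. By Lemma 1(a), $R_D(\nu^w,\cdot)\to R_D(\nu,\cdot)$ uniformly on $\mathcal T$. For small $w$, a minimizer $\tau^w$ of $R_D(\nu^w,\cdot)$ therefore lies in $\mathcal T_0$. Lemma 5 then gives

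$$
\begin{aligned}
c_{D+1}(\nu^w)&\le(1-w)R_{D+1}(\nu,\tau^w)+wR_{D+1}(\eta,\tau^w)\\
&<(1-w)R_D(\nu,\tau^w)+wR_D(\eta,\tau^w)=c_D(\nu^w).
\end{aligned}
$$

This proves density. The last assertion follows from Baire's theorem. ∎
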